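# A Short Proof of the Tensor Norm Bound for Convolutional Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grishina, Gorbunov and Rakhuba showed that the spectral norm of a convolutional layer with an $h\times w$ filter lies between the tensor spectral norm of its kernel and $\sqrt{hw}$ times that norm. Their proof depends on a Fourier-analytic estimate for doubly block Toeplitz matrices. In this paper, we obtain the theorem by counting patches. The inputs that a circular layer stretches most form a shift-invariant subspace, so one of them has only rank-one patches, and on such patches the gain of the kernel is at most its tensor norm. The proof uses no Fourier transform, Toeplitz theory or tensor unfoldings. It covers zero and circular padding, and carries over to higher dimensions and to strides.

## 1 Introduction

The Lipschitz constant of a convolutional layer is the spectral norm of its Jacobian $T$. This matrix grows with the image, so one would like to estimate its norm from the kernel $K\in\mathbb R^{c_{out}\times c_{in}\times h\times w}$ alone. The main theorem of Grishina, Gorbunov and Rakhuba [3] gives such an estimate:

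$$\|K\|_\sigma\le\|T\|_2\le\sqrt{hw}\,\|K\|_\sigma, \tag{1}$$

where $\|K\|_\sigma$ is the complex tensor spectral norm.

In this work, we give a short self-contained proof of (1). A layer applies the same linear map to every $h\times w$ patch of the image, and each pixel is used at most $hw$ times. This accounts for the factor $\sqrt{hw}$. The obstacle is that $\|K\|_\sigma$ controls the map only on *rank-one* patches. Our observation is that the count is needed for just one image, on which $T$ attains its norm. For a circular layer, symmetry supplies such an image with only rank-one patches. Zero padding reduces to the circular case, and the lower bound follows by testing $T$ on a single patch.

## 2 Related work

The proof in [3] passes through the matrix-valued generating function $F$ of the layer. It quotes the inequality $\|T\|_2\le\sup_\tau\|F(\tau)\|_2$ from Yi [11, Lemma 4] and then estimates $F$ by the tensor norm. Yi's lemma requires an integral representation of the blocks of $T$, Fourier series of two singular vectors, the Cauchy–Schwarz inequality and Parseval's identity. For the lower bound, [3] finds an unfolding of $K$ inside $T$ and applies a norm inequality from [10]. The theorem is used in [1], and we know of no other published proof of it.

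Yi's lemma could be replaced by the discrete Fourier block diagonalization of circular layers [6], as used in [7], together with the standard comparison of a zero-padded layer to a larger circular one (see, e.g., [5, Appendix A.6]). That route avoids integrals. It still needs the unitarity of the Fourier transform, the convolution theorem and the estimate of $F$. From it we keep only the comparison of paddings.

The argument closest to ours is the patch count of Tsuzuku, Sato and Sugiyama [9, Theorem 3 and Corollary 1], which builds on Cisse et al. [2]. They apply the count to arbitrary images. As a result, their two-sided estimate involves the kernel reshaped into a $c_{out}\times c_{in}hw$ matrix, whose norm can be much larger than $\|K\|_\sigma$.

It is also known that circular layers have rank-one singular vectors: Tsuzuku and Sato [8, Proposition 2] deduce this from Fourier diagonalization. We need only one such vector, and obtain it by the textbook argument that commuting operators share an eigenvector [4, Section 1.3]. Our contribution is to run the patch count on this vector, which gives (1) directly.

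**Table 1.** Tools needed by each route to the upper bound, including the proofs of the results it quotes.

| Route | Reaches the tensor norm | Fourier expansion | Generating function | Integrals |
|---|---|---|---|---|
| Toeplitz estimate [3, 11] | yes | needed | needed | needed |
| Block diagonalization, combining [3, 5, 6] | yes | needed | needed | – |
| Patch count on all images [2, 9] | no | – | – | – |
| Patch count on one maximizer (this paper) | yes | – | – | – |

## 3 Preliminaries and notation

### 3.1 Background on convolutions

Indices start at zero, and $\|\cdot\|$ without a subscript is the Euclidean norm of an array. An *image* is an array $X\in\mathbb C^{c_{in}\times n_1\times n_2}$ with pixels $X_{k,l}\in\mathbb C^{c_{in}}$. Its *patch* at $(k,l)$ is the array $P\in\mathbb C^{c_{in}\times h\times w}$ with pixels $P_{a,b}=X_{k+a,\,l+b}$. The kernel sends a patch to the output pixel

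$$K(P)=\sum_{a<h,\ b<w}K_{:,:,a,b}\,P_{a,b}\in\mathbb C^{c_{out}}.$$

The padding determines which patches a layer of stride 1 uses.

- With *circular padding*, pixel indices are read modulo $n_1$ and $n_2$, and there is one patch for each pixel position. Centering the filter differently only permutes the output.
- With *zero padding*, the image is first bordered by any number of zero rows or columns on each side. The layer uses the patches that fit inside the bordered image.

In both cases $TX$ is the array of the vectors $K(P)$, so

$$\|TX\|^2=\sum_P\|K(P)\|^2, \tag{2}$$

with one term for each patch position.

### 3.2 Matrix and tensor norms

The number $\|T\|_2^2$ is the largest eigenvalue of the real symmetric matrix $T^\top T$. Hence $\|TX\|\le\|T\|_2\|X\|$ for all complex $X$, and the set of *maximizers*

$$E=\{X:\ \|TX\|=\|T\|_2\|X\|\}$$

is the corresponding eigenspace. In particular, $E$ is a nonzero complex vector space.

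As in [3], the tensor spectral norm is

$$\|K\|_\sigma=\max\Big|\sum_{i,j,a,b}K_{i,j,a,b}\,u_iv_jx_ay_b\Big|,$$

where $u,v,x,y$ range over complex unit vectors. Call a patch *rank-one* if it is a tensor product $P=v\circ x\circ y$, that is, $P_{a,b}=x_ay_b\,v$. Such a patch has norm $\|v\|\|x\|\|y\|$, and the sum above equals $u^\top K(P)$. Maximizing over $u$ turns the definition into

$$\|K\|_\sigma=\max\{\|K(P)\|:\ P\text{ is rank-one},\ \|P\|=1\}. \tag{3}$$

## 4 Main results

**Theorem 1** ([3, Theorem 1]). *Consider a layer of stride 1 with kernel $K\in\mathbb R^{c_{out}\times c_{in}\times h\times w}$ and zero or circular padding, acting on images at least as large as the filter ($n_1\ge h$, $n_2\ge w$). Its Jacobian satisfies*

$$\|K\|_\sigma\le\|T\|_2\le\sqrt{hw}\,\|K\|_\sigma .$$

*The upper bound holds for images of every size.*

*Proof.* **Upper bound, circular padding.** Define the cyclic shifts $(S_1X)_{k,l}=X_{k+1,l}$ and $(S_2X)_{k,l}=X_{k,l+1}$. A shift permutes the pixels and permutes the patches. It therefore preserves both $\|X\|$ and $\|TX\|$, and so maps $E$ to itself.

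Since $E$ is a nonzero complex space, $S_1$ has an eigenvalue $\lambda$ on $E$. Its eigenspace in $E$ is preserved by $S_2$, because the shifts commute. That eigenspace thus contains an eigenvector $X$ of $S_2$, say with eigenvalue $\mu$ and $\|X\|=1$. Then

$$X_{k+a,\,l+b}=\lambda^a\mu^b\,X_{k,l},$$

which says that every patch of $X$ is rank-one.

For each of the $hw$ offsets $(a,b)$, the pixel $P_{a,b}$ runs once through the image as $P$ runs through the patches. Hence $\sum_P\|P\|^2=hw$. Since $X\in E$, equations (2) and (3) give

$$\|T\|_2^2=\sum_P\|K(P)\|^2\le\|K\|_\sigma^2\sum_P\|P\|^2=hw\,\|K\|_\sigma^2 .$$

**Upper bound, zero padding.** Given any image $X$, let $\widetilde X$ be the bordered image, and let $C$ be the circular layer with kernel $K$ on images of that size. The patches used by $T$ are among the circular patches of $\widetilde X$, so

$$\|TX\|\le\|C\widetilde X\|\le\sqrt{hw}\,\|K\|_\sigma\|\widetilde X\|=\sqrt{hw}\,\|K\|_\sigma\|X\|.$$

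**Lower bound.** Take a patch $P$ attaining the maximum in (3) and extend it by zeros to an $n_1\times n_2$ image $X$. Then $\|X\|=1$, and $P$ is a patch of $X$ under either padding. By (2),

$$\|T\|_2\ge\|TX\|\ge\|K(P)\|=\|K\|_\sigma .\qquad\square$$

*Remark 1.* The size condition is implicit in [3], whose proof selects a block row of $T$ containing the whole kernel. For the layers considered there, with input and output both $n\times n$, the condition cannot be weakened.

Suppose $n<h$; the case $n<w$ is symmetric. Take a single-channel kernel with entry $1$ at $(0,0)$, entry $-1$ at $(n,0)$ and zeros elsewhere, so that $\|K\|_\sigma=\sqrt2$. Circular padding gives $T=0$. With zero padding, two nonzero entries in a row or column of $T$ would require two input or two output pixels lying $n$ rows apart. There are no such pixels, so $\|T\|_2\le1$. Thus Theorem 1 covers every size for which the statement in [3] is true.

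*Remark 2.* Complex scalars are needed only for the existence of $\lambda$ and $\mu$. They cannot be avoided: the upper bound is false if the tensor norm is defined with real vectors [3, Appendix B].

The image $X$ found in the circular case is a Fourier mode. However, the proof never expands an image in such modes or computes the action of $T$ on one. It does not even use $|\lambda|=|\mu|=1$.

The two extensions given in [3] follow in the same way. The first allows any number of spatial axes.

**Theorem 2** ([3, Theorem 2]). *A layer of stride 1 with kernel $K\in\mathbb R^{c_{out}\times c_{in}\times h_1\times\dots\times h_d}$ and zero or circular padding satisfies*

$$\|K\|_\sigma\le\|T\|_2\le\sqrt{h_1\cdots h_d}\,\|K\|_\sigma ,$$

*where the lower bound assumes that the image is at least as large as the filter along each axis.*

*Proof.* See Appendix B. $\square$

A layer of stride $s$ keeps only the patches at positions $(k,l)$ with $k$ and $l$ divisible by $s$. For zero padding, positions refer to the bordered image. For circular padding we require $s$ to divide the image sides, as in [3]. Put $h'=\lceil h/s\rceil$ and $w'=\lceil w/s\rceil$, and define $Q\in\mathbb R^{c_{out}\times c_{in}s^2\times h'\times w'}$ by

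$$Q_{i,\ js^2+rs+t,\ a,\ b}=K_{i,\ j,\ sa+r,\ sb+t},\qquad 0\le r,t<s,$$

where entries outside the range of $K$ are zero.

**Theorem 3** ([3, Theorem 3]). *The Jacobian $T_s$ of a layer of stride $s$ satisfies*

$$\|Q\|_\sigma\le\|T_s\|_2\le\sqrt{h'w'}\,\|Q\|_\sigma ,$$

*where the lower bound assumes that some retained patch consists of $hw$ distinct pixels of the unpadded image.*

*Proof.* See Appendix A. $\square$

## 5 Conclusion

The tensor norm of a kernel is its largest gain on a rank-one patch. One such patch gives the lower bound in (1), and a maximizing image made of such patches gives the upper bound. Beyond counting, the proof needs only a common eigenvector of two shifts.

## A Strided convolution

*Proof of Theorem 3.* As in [3], we reduce to stride 1 by treating each $s\times s$ block of pixels as a single pixel. For an array $X$ whose spatial sides are divisible by $s$, set

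$$X'_{js^2+rs+t,\ k,\ l}=X_{j,\ sk+r,\ sl+t},\qquad 0\le r,t<s.$$

The map $X\mapsto X'$ only rearranges entries, so it is a norm-preserving bijection. If $Z$ has spatial size $sh'\times sw'$ and $P$ is its top left $h\times w$ corner, the definition of $Q$ gives

$$Q(Z')=K(P). \tag{4}$$

For circular padding, (4) shows that $T_sX=CX'$, where $C$ is the circular layer of stride 1 with kernel $Q$. Theorem 1 then gives the upper bound.

For zero padding, append further zeros below and to the right of the bordered image until its sides are divisible by $s$. This does not change its norm. The retained patches are among those of the circular layer of stride $s$ on the enlarged image, so the same upper bound holds.

For the lower bound, use (3) to choose $Z$ with $\|Z\|=1$ and $\|Q(Z')\|=\|Q\|_\sigma$. Place its corner $P$ on the $hw$ pixels given by the hypothesis, and put zeros elsewhere. The resulting image $X$ has $\|X\|\le1$, and (4) gives $\|T_sX\|\ge\|K(P)\|=\|Q\|_\sigma$. $\square$

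The hypothesis for the lower bound is not stated in [3], but it cannot be omitted. Take $n_1=n_2=h=w=s=3$ with a zero border of width one. Any kernel supported at the spatial position $(0,0)$ then gives $T_s=0$.

## B Higher dimensional convolution

*Proof of Theorem 2.* Equations (2) and (3) hold unchanged, with rank-one patches $v\circ x_1\circ\dots\circ x_d$. For circular padding, the $d$ cyclic shifts commute and preserve $E$. Passing to an eigenspace of each shift in turn gives a unit vector $X\in E$ with

$$X_{k+a}=\lambda_1^{a_1}\cdots\lambda_d^{a_d}\,X_k$$

for all positions $k$ and offsets $a$. Its patches are rank-one, and there are $h_1\cdots h_d$ offsets. Hence

$$\|T\|_2^2\le\|K\|_\sigma^2\sum_P\|P\|^2=h_1\cdots h_d\,\|K\|_\sigma^2 .$$

The arguments for zero padding and for the lower bound in Theorem 1 do not depend on the number of axes. $\square$
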